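\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ZeroExt}[1]{\ensuremath{{\tt 0\mbox{-}Ext}[{#1}]}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}\quad}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\gate}{\operatorname{Pr}}
\newcommand{\dd}{d^{\diamond}}
\newcommand{\down}{\mathbin{\triangledown}}

\title{\Large\bf Generalized minimum $0$-extension problem:\\ approximability and frustration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized minimum $0$-extension problem $\ZeroExt{\mu,F}$, facilities are placed in a finite metric space $(V,\mu)$. The cost is a nonnegative combination of their distances to each other, to points of $V$, and to pairs from a fixed family $F$. Dvorak and Kolmogorov, extending results of Karzanov and Hirai, showed that the problem is polynomial when the graph of $\mu$ is $F$-orientable modular, and NP-hard in all other cases.

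We prove a quantitative form of this classification. Let $\alpha$ be the best approximation ratio attainable in polynomial time, and assume ${\tt P}\ne{\tt NP}$. The two causes of hardness behave differently. Failure of modularity has a fixed price: there is an absolute constant $c>0$ such that $\alpha\ge 1+c$ for the metric of every non-modular graph. Failure of orientability is measured by the \emph{frustration} $\psi$, the least number such that some random orientation violates each orientation constraint with probability at most $\psi$. We show that $\min\{\alpha-1,1\}=\Theta(\psi)$ for integer-valued modular metrics. The constants depend only on the maximum degree and on the lengths of edges and pairs, and not on $|V|$. For graph metrics with $F=\varnothing$ and arbitrary degrees, the bounds match up to a polylogarithmic factor.
\end{abstract}

\section{Introduction}

Let $\mu$ be a rational metric on a finite set $V$ with $|V|\ge2$, and let $F\subseteq\binom V2$. An instance of $\ZeroExt{\mu,F}$ asks for $x\in V^n$ minimizing
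\begin{equation}\label{eq:problem}
\sum_{i<j}c_{ij}\,\mu(x_i,x_j)+\sum_{i}\sum_{v\in V}c_{vi}\,\mu(x_i,v)+\sum_i\sum_{U\in F}c_{Ui}\,\mu(x_i,U).
\end{equation}
The weights are nonnegative rationals, and $\mu(x,U)$ is the distance from $x$ to the nearer point of $U$. For $F=\varnothing$ this is the minimum $0$-extension, or multifacility location, problem $\ZeroExt{\mu}$~\cite{Karzanov98}. The last sum was introduced by Dvorak and Kolmogorov~\cite{DK}. Throughout the paper $(\mu,F)$ is fixed and $\mu$ is scaled to be integer-valued.

\subsection{Complexity classifications}

Write $I(x,y)=\{z:\mu(x,z)+\mu(z,y)=\mu(x,y)\}$. The \emph{graph of $\mu$} is $H=(V,E)$, where distinct $x,y$ are adjacent if $I(x,y)=\{x,y\}$; the edge $xy$ has length $\mu(x,y)$. A \emph{median} of $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(x,z)$. If every triple has one, then $\mu$ and $H$ are called \emph{modular}.

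Call the members of $E\cup F$ \emph{items}. An \emph{orientation} chooses a direction for every item. Two distinct items, written as ordered pairs $(a,b)$ and $(c,d)$, form a \emph{tie} in the following cases:
\begin{itemize}
\item $(a,b,d,c)$ is a 4-cycle of $H$;
\item $ab\in E$, $cd\in F$, and some shortest path visits $c,a,b,d$ in this order.
\end{itemize}
An orientation \emph{satisfies} the tie if it contains both of $a\to b$ and $c\to d$, or neither. The graph is \emph{$F$-orientable} if one orientation satisfies all ties.

\begin{theorem}[{\cite[Theorem 3]{DK}}]\label{th:DK}
$\ZeroExt{\mu,F}$ has a polynomial algorithm when $H$ is modular and $F$-orientable. In all other cases it is NP-hard.
\end{theorem}

For $F=\varnothing$ the hardness is due to Karzanov~\cite{Karzanov98,Karzanov04b} and the algorithm to Hirai~\cite{Hirai16}.

\myparagraph{Approximability}
Let $\alpha=\alpha(\mu,F)$ be the infimum of the approximation ratios of polynomial algorithms for $\ZeroExt{\mu,F}$. Hardness proofs in this area go through gadgets for Max-Cut~\cite{DJPSY,Karzanov98,TZ}. They give $\alpha>1$ in each hard case, by a margin that depends on the gadget and hence on $(\mu,F)$. Under the Unique Games Conjecture, integrality gaps of the earthmover relaxation are lower bounds on $\alpha$~\cite{MNRS}, but this does not say how large the gap is for a given graph.

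For $F=\varnothing$ one always has $\alpha=O(\log|V|/\log\log|V|)$~\cite{CKR,FHRT}; see~\cite{ChenZhu} for recent lower bounds for worst-case metrics. Chalopin, Chepoi, Hirai and Osajda~\cite{CCHO} obtained $\alpha\le2$ for \emph{swm-graphs}, a class that contains many non-orientable modular graphs. These results leave open how close to $1$ the ratio can be in a hard case, and which feature of $(H,F)$ decides this.

\myparagraph{Our results}
We answer these questions in terms of the following parameter.

\begin{definition}\label{def:psi}
For modular $\mu$, the \emph{frustration} of $(\mu,F)$ is
\[
\psi=\min_{\mathcal O}\ \max_{\text{\rm ties }\tau}\ \mathbb P_{o\sim\mathcal O}[\,o\text{ violates }\tau\,],
\]
where $\mathcal O$ ranges over probability distributions on orientations, and $\psi=0$ if there are no ties. For non-modular $\mu$ we put $\psi=1$.
\end{definition}

So $\psi=0$ exactly in the tractable case of Theorem~\ref{th:DK}. Let $\Delta$ be the maximum degree of $H$, and let $\lambda=\max\{\mu(a,b):ab\in E\cup F\}$.

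\begin{theorem}\label{th:main}
Assume ${\tt P}\ne{\tt NP}$. There are an absolute constant $c>0$ and a function $C=C(\Delta,\lambda)$ such that, for all $\mu$ and $F$,
\[
\frac{c}{\lambda^3}\,\psi\ \le\ \min\{\alpha-1,\,1\}\ \le\ C\,\psi .
\]
If $F=\varnothing$, the upper bound also holds with $C=O(\lambda^2\log^4|V|)$.
\end{theorem}

The theorem is the combination of the next two statements.

\begin{theorem}\label{th:alg}
There is $C=(\Delta+1)^{O(\Delta\lambda)}$ such that $\ZeroExt{\mu,F}$ has a deterministic polynomial $(1+C\psi)$-approximation algorithm whenever $C\psi<1$. If $F=\varnothing$, the same is true with $C=O(\lambda^2\log^4|V|)$.
\end{theorem}

\begin{theorem}\label{th:hard}
There is an absolute constant $c>0$ with the following properties.
\begin{itemize}
\item[\rm(a)] If $\mu$ is not modular and all edges of $H$ have length at most $\lambda$, then approximating $\ZeroExt{\mu}$ within $1+c/\lambda^3$ is NP-hard.
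\item[\rm(b)] If $\mu$ is modular and $\psi>0$, then approximating $\ZeroExt{\mu,F}$ within $1+c\psi/\lambda^2$ is NP-hard.
\end{itemize}
\end{theorem}

Theorem~\ref{th:DK} is what remains of these statements when one only distinguishes $\psi=0$ from $\psi>0$. (Our algorithm uses that of~\cite{DK} as a subroutine.) For unit edge lengths, part~(a) gives one hardness factor for all non-modular graphs, whatever their size, degree or diameter.

Frustration is closely related to a simpler quantity. The \emph{tie graph} $G$ has the items as nodes and the ties as edges. A cycle of $G$ is \emph{inconsistent} if no orientation satisfies all its ties. Let $\ell$ be the length of a shortest inconsistent cycle.

\begin{proposition}\label{prop:girth}
If $H$ is modular and not $F$-orientable, then $1/\ell\le\psi\le O(\log|V|/\ell)$.
\end{proposition}

\begin{corollary}
Assume ${\tt P}\ne{\tt NP}$, let $\mu$ be the metric of a connected graph $H$ with unit edge lengths, and let $F=\varnothing$. If $H$ is orientable modular, then $\alpha=1$. If $H$ is modular and not orientable, then $c/\ell\le\min\{\alpha-1,1\}\le O(\log^5|V|/\ell)$. If $H$ is not modular, then $\alpha\ge1+c$.
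\end{corollary}

\myparagraph{Examples}
Let $H$ be the grid on $\{0,\ldots,k\}^2$ with $k\ge3$. Let $F$ contain one diagonal of each corner square, three of slope $1$ and one of slope $-1$. An inconsistent cycle of length $O(k)$ runs along the boundary. Deleting any one of the $k-2$ ties between consecutive horizontal edges in the middle of the leftmost column destroys all inconsistent cycles. Hence $\psi=\Theta(1/k)$. Since $\Delta=4$ and $\lambda=2$, we get $\alpha=1+\Theta(1/k)$.

Some dependence on $\lambda$ is necessary in Theorem~\ref{th:hard}(a). For $m\ge2$ the triangle with sides $m,m,2m-1$ is not modular, yet it is within a factor $1+1/(2m-1)$ of a path metric.

\subsection{Summary of contributions}

For the upper bound, one cannot orient $H$ at random and run the exact algorithm. A violated tie may affect terms that have large weight but cost nothing in an optimal solution. We first solve the relaxation on the barycentric graph of $H$ from~\cite{CCHO,Hirai18}. We then prove a proximity theorem, which confines each facility to a small window around its relaxed position. It extends Hirai's persistency theorem~\cite{Hirai18} to instances with pairs, and its proof rests on the $f$-extremality lemma of~\cite{DK}. Each window is oriented separately. Two windows can disagree only on terms for which the relaxation already pays.

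For the lower bound, we follow~\cite{Karzanov98,DK} in treating items as Boolean variables coupled by ties. There are two new ingredients. One is a reduction from Max-Cut whose gap is proportional to $\psi$. The other shows that every non-modular metric contains a triple that is far from having a median \emph{relative to its own size}. Here we use the local-to-global theorem of~\cite{CCHO}.

Section~\ref{sec:background} collects the known results that we need. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:proofs} proves the statements used there. Theorem~\ref{th:hard} is proved in Section~\ref{sec:hard}. Section~\ref{sec:open} lists open questions.

\section{Background on modular graphs}\label{sec:background}

\myparagraph{Lengths}
We write $d$ for the distance in $H$ with unit edge lengths. Edge lengths are \emph{orbit-invariant} if opposite edges of every 4-cycle have equal length. A graph with positive edge lengths is the graph of a modular metric if and only if the lengths are orbit-invariant and the graph is modular for unit lengths. In that case it is bipartite, and $\mu$ and $d$ have the same shortest paths; see~\cite{Bandelt,Karzanov04a} and~\cite[Theorem 6]{DK}.

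The \emph{square complex} of a graph is obtained by attaching a disc to each 4-cycle. We need the triangle-free case of the local-to-global theorem for weakly modular graphs.

\begin{theorem}[{\cite[Chapter 3]{CCHO}}]\label{th:local}
Let $H$ be a connected triangle-free graph with unit lengths whose square complex is simply connected. Suppose that no vertex is at distance $2$ from both ends of an edge, and that any three vertices at pairwise distance $2$ have a common neighbor. Then $H$ is modular.
\end{theorem}

\myparagraph{Convex sets}
A set $N$ is \emph{convex} if $I(x,y)\subseteq N$ for all $x,y\in N$. In a modular graph a nonempty convex set is \emph{gated}: each vertex $z$ has a \emph{gate} $\gate_N(z)\in N$ that lies in $I(z,x)$ for every $x\in N$. For two such sets $N,N'$, the sets $A=\gate_N(N')$ and $A'=\gate_{N'}(N)$ are convex, and $\gate_{N'}$ restricts to an isometry $\varphi:A\to A'$. For $z\in N$ and $z'\in N'$ one has
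\begin{equation}\label{eq:gates}
\mu(z,z')=\mu(z,\gate_A z)+\mu(\varphi(\gate_A z),\gate_{A'}z')+\mu(\gate_{A'}z',z')+\mu(N,N').
\end{equation}
These facts follow from~\cite{DressScharlau}; see also~\cite[Section 5.1]{DK}.

\myparagraph{$L$-convex functions}
A \emph{modular complex} $\Gamma$ is a modular graph with an orientation of its edges that satisfies all 4-cycle ties. It is the Hasse diagram of a partial order $\preceq$, whose principal ideals and filters are convex. Cartesian products of modular complexes are modular complexes. We always regard $\Gamma$ as an extended modular complex in the sense of~\cite{DK}, with $\preceq$ as its admissible relation.

The \emph{2-subdivision} $\Gamma^\ast$ is the Hasse diagram of the intervals $[a,b]$, $a\preceq b$, under inclusion. It is a modular complex with metric
\begin{equation}\label{eq:subdivision}
\mu^\ast([a,b],[a',b'])=\mu(a,a')+\mu(b,b')
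\end{equation}
\cite[Theorem 18 and Section 5.2]{DK}. A function $f:\Gamma\to\mathbb R\cup\{\infty\}$ is \emph{$L$-convex} if two conditions hold. The set where $f$ is finite must be connected in the comparability graph. For each $p$, the map $[a,b]\mapsto f(a)+f(b)$ must be submodular on the semilattice of intervals containing $p$. About this notion of submodularity we only need that it consists of one inequality for each pair $x,y$, determined by the ordered metric space $I(x,y)$~\cite[Section 4]{DK}.

\begin{theorem}[{\cite[Theorems 20 and 23]{DK}}]\label{th:Lconvex}
Let $\Gamma$ be a modular complex.
\begin{itemize}
\item[\rm(a)] $L$-convexity is preserved by nonnegative combinations, by adding a dummy factor to a product, and by fixing a factor. The metric of $\Gamma$ is $L$-convex on $\Gamma\times\Gamma$. The $\{0,\infty\}$-indicator of a convex set, or of a pair $\{p,q\}$ with $p\preceq q$, is $L$-convex.
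\item[\rm(b)] An $L$-convex function satisfies $f(p)+f(q)\ge f(p\wedge q)+f(p\vee q)$ whenever the meet and the join exist.
\item[\rm(c)] For fixed $\Gamma$, a sum of explicitly given $L$-convex terms can be minimized over $\Gamma^n$ in polynomial time.
\end{itemize}
\end{theorem}

Two elements are \emph{$\diamond$-neighbors} if they lie in a common interval $[a,b]$. Let $\dd$ be the associated path distance. Let $p\down q$ denote the gate of $q$ in the ideal $\{z:z\preceq p\}$.

\begin{theorem}[{\cite[Sections 5.6 and 5.9]{DK}}]\label{th:diamond}
In a modular complex all balls of $\dd$ are convex. There is a binary operation $\diamond$ with the following properties.
\begin{itemize}
\item[\rm(a)] $\dd(p,p\diamond q)\le1$, the join $p\vee(p\diamond q)$ exists, and $p\wedge(p\diamond q)=p\down q$.
\item[\rm(b)] If $\dd(p,q)\le1$ then $p\diamond q=q$.
\item[\rm(c)] If $p$ minimizes an $L$-convex function $f$ and $f(q)<\infty$, then $f(p\diamond q)\le f(q)$.
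\end{itemize}
\end{theorem}

The operations $\down$ and $\diamond$ are defined by gates and medians, so in a product they act coordinatewise.

\myparagraph{The barycentric graph}
Let $K_{3,3}^-$ be $K_{3,3}$ minus an edge. A modular graph with no $K_{3,3}^-$ subgraph is an swm-graph. A nonempty convex set $X$ of such a graph is \emph{Boolean-gated} if any two vertices $u,v\in X$ with $d(u,v)=2$ have at least two common neighbors. Vertices and edges are examples. The \emph{barycentric graph} $H^\ast$ is the Hasse diagram of the Boolean-gated sets under inclusion.

\begin{theorem}[{\cite[Chapter 6]{CCHO}, see also~\cite[Section 2]{Hirai18}}]\label{th:swm}
Let $H$ be a modular graph with unit lengths and no $K_{3,3}^-$ subgraph.
\begin{itemize}
\item[\rm(a)] Every $I(p,q)$, ordered away from $p$, is a modular lattice.
\item[\rm(b)] With unit lengths, $H^\ast$ is a modular complex in which $\{x\}$ and $\{y\}$ are at distance $2d(x,y)$.
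\item[\rm(c)] Suppose that the edges of a Boolean-gated set $Z$ are oriented so that its 4-cycle ties hold. Then $Z$ is a complemented modular lattice, and its Boolean-gated subsets are exactly its intervals.
\end{itemize}
\end{theorem}

\section{Local orientations}\label{sec:alg}

This section proves Theorem~\ref{th:alg}, using five statements whose proofs are in Section~\ref{sec:proofs}. We take $C\ge8$, so that $\psi<1/8$. Then $\mu$ is modular. Every orientation violates a tie of each inconsistent cycle, so such cycles have length at least $1/\psi>8$.

It follows that $H$ has no $K_{3,3}^-$ subgraph. Indeed, the ties of $K_{2,3}$ force its two vertices of degree three to be the source and the sink. The graph $K_{3,3}^-$ contains two copies of $K_{2,3}$ for which these requirements conflict, and it has only eight edges. Thus Theorem~\ref{th:swm} applies.

\myparagraph{Windows}
Put $k=1$ if $F=\varnothing$, and $k=4\lambda+1$ otherwise. The \emph{window} of $X\in H^\ast$ is
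\[
N(X)=\{v\in V:\ \dd(X,\{v\})\le k\},
\]
where $\dd$ is taken in $H^\ast$. Let $G_X$ be the subgraph of $G$ induced by the items contained in $N(X)$.

\begin{lemma}\label{lem:windows}
Each window $N(X)$ is convex and contains $X$. There are $s,\nu,\delta\ge1$ such that, for all $X$:
\begin{itemize}
\item[\rm(i)] every component of $G_X$ has diameter at most $s$;
\item[\rm(ii)] for every convex $A\subseteq N(X)$, the edges of $A$ induce at most $\nu$ components in $G$;
\item[\rm(iii)] $N(X)$ has $\mu$-diameter at most $\delta$.
\end{itemize}
One can take $s,\nu,\delta\le(\Delta+1)^{O(\Delta\lambda)}$. If $F=\varnothing$, one can take $s=O(\log^2|V|)$, $\nu=\log_2|V|$ and $\delta=\lambda\log_2|V|$.
\end{lemma}

We set
\[
C=4\delta\nu(2s+\delta+1),
\]
using either of the two sets of bounds in the lemma. This gives the two values in Theorem~\ref{th:alg}. From now on we assume $C\psi<1$.

No $G_X$ contains an inconsistent cycle. Otherwise a breadth-first tree would yield one of length at most $2s+1<1/\psi$. Fix a root in each component of each $G_X$. For an orientation $o$, let $o_X$ be the unique orientation of the items of $G_X$ that satisfies all ties of $G_X$ and agrees with $o$ at the roots. It turns $N(X)$ into a modular complex $\Gamma_X$, in which every pair from $F$ contained in $N(X)$ is comparable. In particular, Theorem~\ref{th:swm}(c) applies to every Boolean-gated set.

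\myparagraph{The relaxation}
Let $r(X)$ be the $\mu$-diameter of $X$. Give the edge $X\subset Y$ of $H^\ast$ the length $r(Y)-r(X)$, and let $\mu^\ast$ be the path metric.

\begin{lemma}\label{lem:star}
With these lengths $H^\ast$ is a modular complex, $\mu^\ast$ is integer-valued, and $\mu^\ast(\{x\},\{y\})=2\mu(x,y)$. For all $Z\in H^\ast$ and $y\in V$ we have $Z\down\{y\}=\{\gate_Z(y)\}$.
\end{lemma}

Introduce one auxiliary variable for each unary term of~\eqref{eq:problem}. The instance becomes
\[
\OPT=\min\Big\{f(y)=\sum_{i<j}c_{ij}\,\mu(y_i,y_j)\ :\ y_i\in U_i\text{ for all }i\Big\},
\]
where each list $U_i$ is $V$, a single point, or a pair from $F$. We relax the list $V$ to all of $H^\ast$, and the list $\{t\}$ to the single node $\{t\}$. We relax a list $\{a,b\}$ to the $\dd$-ball of radius $2\lambda$ around $\{a\}$, which contains $\{b\}$. The \emph{relaxation} minimizes
\[
f^\ast(X)=\sum_{i<j}c_{ij}\,\mu^\ast(X_i,X_j)
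\]
over the relaxed lists. They are convex, so a minimizer $X=(X_i)$ can be found in polynomial time by Theorem~\ref{th:Lconvex}. By Lemma~\ref{lem:star},
\begin{equation}\label{eq:lower}
f^\ast(X)\le 2\,\OPT .
\end{equation}
If $U_i$ is a pair, both its points are within $\dd$-distance $4\lambda$ of $X_i$, so $U_i\subseteq N(X_i)$.

\begin{theorem}[proximity]\label{th:prox}
For every minimizer $X$ of the relaxation there is an optimal solution $y$ with $y_i\in N(X_i)$ for all $i$.
\end{theorem}

\myparagraph{Compatible windows}
For $X,Y\in H^\ast$ consider the isometry $\varphi:A\to A'$ associated with $N(X)$ and $N(Y)$ in~\eqref{eq:gates}. Call $X$ and $Y$ \emph{compatible for $o$} if $\varphi$ carries $o_X$ to $o_Y$ on the edges of $A$. Let $\mathcal O$ be an optimal distribution in Definition~\ref{def:psi}.

\begin{lemma}\label{lem:prob}
For $o\sim\mathcal O$, the probability that $X$ and $Y$ are incompatible is at most $\nu(2s+\delta+1)\,\psi\,\mu^\ast(X,Y)$.
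\end{lemma}

\begin{lemma}\label{lem:compatible}
If $X$ and $Y$ are compatible, then $\mu$ is $L$-convex on $\Gamma_X\times\Gamma_Y$.
\end{lemma}

\myparagraph{The algorithm}
\begin{enumerate}
\item Compute a minimizer $X$ of the relaxation.
\item For each $o$ in the support of $\mathcal O$, delete the terms $ij$ for which $X_i$ and $X_j$ are incompatible. Let $y^o$ minimize the sum of the remaining terms subject to $y_i\in U_i\cap N(X_i)$.
\item Return the labeling $y^o$ with the smallest value of $f$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
The distribution $\mathcal O$ depends only on $(\mu,F)$. In step~2, every remaining term is $L$-convex by Lemma~\ref{lem:compatible}, and so is every list constraint. To obtain a common domain, let each variable range over the fixed complex $\prod_{Y\in H^\ast}\Gamma_Y$, and let the terms of variable $i$ read only the coordinate $X_i$. Theorem~\ref{th:Lconvex}(a,c) shows that step~2 takes polynomial time.

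Let $y$ be the solution from Theorem~\ref{th:prox}, and let $W(o)$ be the total weight of the deleted terms. On the remaining terms $y^o$ costs at most as much as $y$. For a deleted term we have $\mu(y^o_i,y^o_j)\le\mu(y_i,y_j)+2\delta$. Hence $f(y^o)\le\OPT+2\delta W(o)$. Lemma~\ref{lem:prob} and~\eqref{eq:lower} give
\[
\mathbb E\,W(o)\le\nu(2s+\delta+1)\,\psi f^\ast(X)\le2\nu(2s+\delta+1)\,\psi\,\OPT .
\]
So some $o$ in the support has $f(y^o)\le(1+C\psi)\OPT$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:girth}}

The lower bound holds because every orientation violates one of the $\ell$ ties of a shortest inconsistent cycle. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\psi=\max_{p}\ \min_{o}\ p(\text{ties violated by }o),
\end{equation}
where $p$ ranges over probability vectors on the ties. For the upper bound we may assume $\ell\ge4$. Put $R=\lfloor\ell/2\rfloor-1$. For any $p$, region growing~\cite{GVY} partitions $G$ into connected subgraphs of radius at most $R$ and cuts ties of total weight $O(\log|V|/R)$. Since $2R+1<\ell$, no part contains an inconsistent cycle. So some orientation satisfies all uncut ties. \qed

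\subsection{Proof of Lemma~\ref{lem:windows}: the size of windows}

\begin{lemma}\label{lem:boolean}
Let $X$ be a Boolean-gated set of $d$-diameter $D$. Then $D\le\Delta$ and $2^D\le|V|$. The edges of $X$ induce at most $D$ components in $G$, each of diameter at most $D(2D+3)$.
\end{lemma}

\begin{proof}
Choose $p,q\in X$ with $d(p,q)=D$. In the modular lattice $I(p,q)$, every interval of length two has at least two middle elements. The lattice is therefore complemented~\cite{Bjorner}, so it has at least $D$ atoms and at least $2^D$ elements. This proves the first two bounds.

The lattice is a product of at most $D$ simple ones, and two distinct atoms of the same factor have a third atom below their join~\cite[Chapter IV]{Birkhoff}. Choose one atom in each factor, and call its edge to $p$ a \emph{base edge}. Since $H$ is bipartite and $D$ is the diameter, all neighbors of $p$ in $X$ are atoms. If distinct atoms $a,b,c$ are covered by an element $m$, then both $pa$ and $pb$ are tied to $cm$. So each edge of $X$ at $p$ is within two ties of a base edge.

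Now let $uv$ be an edge of $X$ with $u\ne p$ and $d(p,v)=d(p,u)+1$. Take a neighbor $u'$ of $u$ that is closer to $p$, and a common neighbor $v'\ne u$ of $u'$ and $v$. The edge $u'v'$ is tied to $uv$ and is one step closer to $p$. Repeating this, we see that every edge of $X$ is within $D+1$ ties of a base edge. A shortest path has at most $2D+3$ nodes in any ball of radius $D+1$. The remaining claims follow.
\end{proof}

We turn to Lemma~\ref{lem:windows}. For $v\in X$ the nodes $\{v\}$ and $X$ are comparable, so $X\subseteq N(X)$. If $v\in I(u,u')$, then $\{v\}$ lies between $\{u\}$ and $\{u'\}$ in $H^\ast$, by Theorem~\ref{th:swm}(b). Since $\dd$-balls are convex, so is $N(X)$.

Two $\diamond$-neighbors in $H^\ast$ are contained in one Boolean-gated set, of $d$-diameter at most $\Delta$. Hence $N(X)$ lies within $d$-distance $k\Delta$ of any vertex of $X$, and $|N(X)|\le(\Delta+1)^{k\Delta}$. This gives the general bounds.

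If $F=\varnothing$ then $k=1$. The nodes $X$ and $\{v\}$ have a common lower bound only if $v\in X$, so $N(X)=X$. Nonempty convex subsets of $X$ are Boolean-gated. The second set of bounds now follows from Lemma~\ref{lem:boolean}. \qed

\subsection{Proof of Lemma~\ref{lem:star}}

Fix $Z\in H^\ast$ and orient it as in Theorem~\ref{th:swm}(c). Its Boolean-gated subsets are the intervals $[a,b]$, and $r([a,b])=\mu(a,b)$. So the part of $H^\ast$ below $Z$ is the 2-subdivision of $Z$, with the lengths of~\eqref{eq:subdivision}. These lengths are positive integers and are orbit-invariant. Every 4-cycle of $H^\ast$ lies below its sink. Hence the lengths are orbit-invariant on all of $H^\ast$, which is therefore a modular complex.

Subdividing a shortest $x$-$y$ path of $H$ gives a path in $H^\ast$ with $2d(x,y)$ edges. It is shortest by Theorem~\ref{th:swm}(b), and its length is $2\mu(x,y)$.

Finally let $x=\gate_Z(y)$ and $[a,b]=Z\down\{y\}$. For $v\in Z$, compute $\mu^\ast(\{y\},\{v\})$ through each of the two gates:
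\[
2\mu(y,x)+2\mu(x,v)=\mu^\ast(\{y\},[a,b])+\mu(a,v)+\mu(b,v).
\]
So $\mu(a,v)+\mu(b,v)-2\mu(x,v)$ does not depend on $v\in Z$. It is at least $\mu(a,b)$ for $v=x$, and it equals $\mu(a,b)-2\mu(x,a)$ for $v=a$. Thus $a=x$, and in the same way $b=x$. \qed

\subsection{Proof of Theorem~\ref{th:prox}: proximity}

In this proof, variables with one-point lists stay fixed at their points. Let $K$ be the set of variables whose list is a pair. For $t\in(H^\ast)^K$, call a labeling $Z$ \emph{$t$-optimal} if it minimizes $f^\ast$ subject to $Z_K=t$. The labeling $X$ is $X_K$-optimal.

\begin{lemma}\label{lem:step}
Let $Z$ be $t$-optimal, and let $\dd(t_i,t'_i)\le1$ for all $i\in K$. Then there is a $t'$-optimal $Z'$ with $\dd(Z_i,Z'_i)\le1$ for all $i$.
\end{lemma}

\begin{proof}
Let $M=\sum_{i<j}c_{ij}$ and $g(Y)=f^\ast(Y)+M\sum_{i\in K}\mu^\ast(Y_i,t_i)$. This function is $L$-convex. Replacing $Y_K$ by $t$ never increases $g$, so $Z$ minimizes $g$. Take a $t'$-optimal $Y$ and put $Z'=Z\diamond Y$. By Theorem~\ref{th:diamond}(a,b), we have $\dd(Z_i,Z'_i)\le1$ and $Z'_K=t'=Y_K$. By Theorem~\ref{th:diamond}(c), we have $g(Z')\le g(Y)$. The penalty terms on the two sides are equal, so $f^\ast(Z')\le f^\ast(Y)$.
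\end{proof}

Let $y$ be any optimal solution, and put $Y_i=\{y_i\}$. For $i\in K$ we have $\dd(X_i,Y_i)\le4\lambda$. Applying the lemma $k-1$ times gives a $Y_K$-optimal labeling $Z$ with $\dd(X_i,Z_i)\le k-1$ for all $i$. (If $F=\varnothing$, then $K$ is empty and $Z=X$.)

Now fix the variables in $K$ as well. Then $Z$ minimizes the $L$-convex function $f^\ast$ of the remaining variables. For $Y'=Z\diamond Y$, Theorems~\ref{th:Lconvex}(b) and~\ref{th:diamond} yield
\[
f^\ast(Z\down Y)=f^\ast(Z\wedge Y')\le f^\ast(Y')+f^\ast(Z)-f^\ast(Z\vee Y')\le f^\ast(Y')\le f^\ast(Y).
\]
By Lemma~\ref{lem:star}, the coordinates of $Z\down Y$ are singletons $\{y'_i\}$ with $y'_i\in Z_i$. The labeling $y'$ agrees with $y$ on all variables with a one-point or two-point list, and $f(y')\le f(y)$. So $y'$ is optimal. Finally, $\dd(X_i,\{y'_i\})\le k$ for all $i$. \qed

\subsection{Proof of Lemmas~\ref{lem:prob} and~\ref{lem:compatible}: pairs of windows}

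\begin{proof}[Proof of Lemma~\ref{lem:prob}]
If $X=Y$, then $\varphi$ is the identity and the pair is always compatible. Let $X\ne Y$, so that $\mu^\ast(X,Y)\ge1$. Put $h=d(N(X),N(Y))$. For $x\in X$ and $y\in Y$ we have
\[
2h\le2\mu(x,y)\le r(X)+\mu^\ast(X,Y)+r(Y)\le\mu^\ast(X,Y)+2\delta .
\]

We claim that an edge $(a,b)$ of $A$ is joined to its image $(a',b')$ under $\varphi$ by $h$ ties that preserve direction. We have $d(a,a')=d(b,b')=h$ and $d(a,b')=d(b,a')=h+1$. If $h>0$, let $a_1$ be a neighbor of $a$ closer to $a'$. Then $d(a_1,b)=2$ and $d(a_1,b')=d(b,b')=h$. A median $b_1$ of $a_1,b,b'$ is thus adjacent to $a_1$ and $b$, and $d(b_1,b')=h-1$. So $(a,b,b_1,a_1)$ is a 4-cycle, and $(a_1,b_1)$ satisfies the same relations with $h-1$ in place of $h$. The claim follows by induction.

An item of $G_X$ is within $s$ ties of its root, so $o_X$ and $o$ differ on it with probability at most $s\psi$. The same holds for $Y$. Hence, for a given edge of $A$, the map $\varphi$ fails to carry $o_X$ to $o_Y$ with probability at most $(2s+h)\psi$.

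Both $o_X$ and the pull-back of $o_Y$ satisfy all 4-cycle ties of $A$. It is therefore enough to compare them on one edge from each of at most $\nu$ components. The probability of incompatibility is at most $\nu(2s+h)\psi\le\nu(2s+\delta+1)\,\psi\,\mu^\ast(X,Y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compatible}]
Glue disjoint copies of $\Gamma_X$ and $\Gamma_Y$ along $\varphi$, and call the result $\Gamma$. Lengths agree on the common part, and by compatibility so do directions. Since $A$ and $A'$ are convex, both copies are convex in $\Gamma$, and every 4-cycle lies in one of them.

The graph $\Gamma$ is modular. Of any three vertices, two lie in the same copy. If the third does not, replace it by its gate in the common part; a median of the new triple is a median of the old one. Thus $\Gamma$ is a modular complex. By~\eqref{eq:gates}, its metric differs from $\mu$ on $N(X)\times N(Y)$ by a constant.

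The metric of $\Gamma$ is $L$-convex on $\Gamma\times\Gamma$. It remains to see that a finite-valued $L$-convex function stays $L$-convex when restricted to a convex subcomplex $\Lambda$, here $\Lambda=\Gamma_X\times\Gamma_Y$. By~\eqref{eq:subdivision}, $\Lambda^\ast$ is convex in the ambient 2-subdivision. So each submodularity inequality for $\Lambda$ is one of those for the ambient complex.
\end{proof}

\section{Hardness proofs}\label{sec:hard}

\subsection{A reduction from Max-Cut}

We first isolate what is needed of items and ties. A \emph{pin} for a pair $\{a,b\}$ is a nonnegative rational combination $g$ of the unary terms allowed in~\eqref{eq:problem} such that
\[
g(a)=g(b),\qquad g(z)\ge g(a)+\mu(z,\{a,b\})\quad\text{for all }z\in V.
\]
Its \emph{value} is $g(a)$. A \emph{template} is a set of pairs of points, together with a set of ties $(a,b)\sim(c,d)$ between distinct pairs. Orientations and frustration of a template are defined as before. The \emph{strength} of a tie is
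\[
\tfrac12\big(\mu(a,d)+\mu(b,c)-\mu(a,c)-\mu(b,d)\big).
\]
It is at most $\min\{\mu(a,b),\mu(c,d)\}$.

\begin{theorem}\label{th:template}
Consider a template of frustration $\psi>0$. Suppose that every pair has a pin of value at most $B$. Suppose also that every tie has strength at least $\kappa>0$, and that its points span a set of diameter at most $B$. Then approximating $\ZeroExt{\mu,F}$ within $1+c_0\psi\kappa/B$ is NP-hard, for an absolute constant $c_0>0$.
\end{theorem}

\begin{proof}
Fix a reference direction for each pair. An orientation is then a vector of signs $o_e$, and a tie $\tau=\{e,e'\}$ requires $o_eo_{e'}=\sigma_\tau$ for some $\sigma_\tau\in\{\pm1\}$. Let $p$ be a rational optimal vector in~\eqref{eq:minimax}, and put $\pi_e=\frac12\sum_{\tau\ni e}p_\tau$.

Let $J$ be a graph with nonnegative edge weights $\omega_{jj'}$ of sum $1$, and put $q_j=\frac12\sum_{j'}\omega_{jj'}$. Let $u(J)$ be the minimum weight of the edges left uncut by a bipartition. Since the maximum cut has weight at least $1/2$, H{\aa}stad's theorem~\cite{Hastad} implies that estimating $u(J)$ within an additive $1/100$ is NP-hard.

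\myparagraph{A Boolean instance}
Take a variable $y(e,j,\varepsilon)\in\{\pm1\}$ for each pair $e$, each vertex $j$ of $J$ and each $\varepsilon\in\{\pm1\}$. For both values of $\varepsilon$ impose the constraints
\begin{align}
y(e,j,\varepsilon)\,y(e',j,\sigma_\tau\varepsilon)&=\sigma_\tau
&&\text{with weight }p_\tau q_j/2,\ \text{ for each tie }\tau=\{e,e'\}\text{ and each }j,\label{eq:T}\\
y(e,j,\varepsilon)&=y(e,j',-\varepsilon)
&&\text{with weight }\psi\pi_e\omega_{jj'}/2,\ \text{ for each }e\text{ and each edge }jj'.\label{eq:J}
\end{align}
Their total weight is $1+\psi\le2$. We claim that the minimum violated weight equals $\psi\,u(J)$.

Given a bipartition $a_j\in\{\pm1\}$, set $y(e,j,\varepsilon)=\varepsilon a_j$. This satisfies~\eqref{eq:T}, and it violates~\eqref{eq:J} exactly on the uncut edges. So the minimum is at most $\psi\,u(J)$.

Conversely, take any assignment. Call $(e,j)$ \emph{even} if $y(e,j,1)=y(e,j,-1)$, and \emph{odd} otherwise. Let $\eta$ be the sum of $\pi_eq_j$ over all even $(e,j)$. If a constraint joins an even $(e,j)$ to an odd one, then exactly one of its two copies is violated.

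Fix $j$, and let $S$ be the set of pairs $e$ with $(e,j)$ even. The assignment orients $S$. Let $v$ be the $p$-weight of the violated ties inside $S$. Let $p_1$ be the weight of the ties with exactly one end in $S$, and $p_0$ the weight of those with no end in $S$. Orient the complement of $S$ according to an optimal distribution, and reverse it with probability $1/2$. The expected violated weight is at most $v+p_1/2+\psi p_0$. By the choice of $p$ it is at least $\psi$. Therefore
\[
v+p_1/2\ \ge\ \psi(1-p_0)\ \ge\ \psi\sum_{e\in S}\pi_e .
\]
Multiplying by $q_j$ and summing over $j$, we find that the violated weight in~\eqref{eq:T} is at least $\psi\eta$.

Next fix $e$. Put $a_j=y(e,j,1)$ if $(e,j)$ is odd, and choose the other $a_j$ independently and uniformly. An edge with an odd end is uncut with probability equal to the fraction of its two constraints~\eqref{eq:J} that are violated. An edge with two even ends is uncut with probability $1/2$. Such edges have total weight at most $\sum_{j:(e,j)\text{ even}}q_j$. Multiplying by $\psi\pi_e$ and summing over $e$, we find that the violated weight in~\eqref{eq:J} is at least $\psi(u(J)-\eta/2)$. The two bounds add up to at least $\psi\,u(J)$, which proves the claim.

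\myparagraph{An instance of $\ZeroExt{\mu,F}$}
Replace each variable $y(e,j,\varepsilon)$ by a facility, whose two intended positions are the points of $e$. Each constraint has the form $(a,b)\sim(c,d)$. In~\eqref{eq:J} the two ordered pairs coincide, and the strength is $\mu(a,b)\ge\kappa$ whenever $\pi_e>0$.

Consider a constraint of strength $\kappa'$. Encode the positions $z\in\{a,b\}$ and $z'\in\{c,d\}$ by signs $\xi,\xi'$, with $+1$ for $a$ and for $c$. Then
\[
\mu(z,z')=\text{const}+\beta\xi+\beta'\xi'-\tfrac12\kappa'\xi\xi',
\qquad|\beta|\le\tfrac12\mu(a,b),\quad|\beta'|\le\tfrac12\mu(c,d).
\]
The term $\beta\xi$ is cancelled by adding $\mu(z,a)$ or $\mu(z,b)$ with a coefficient in $[0,1]$. We cancel $\beta'\xi'$ in the same way. After division by $\kappa'$, the sum equals a constant of size $O(B/\kappa)$, plus $1$ if the constraint is violated. Add this expression to the instance with the weight of the constraint.

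Finally, let $W_z$ be the total coefficient of the terms added so far that involve the facility $z$. Add $W_z$ times the pin of its pair. Moving $z$ to the nearer point of its pair then never increases the cost. Since $\sum_zW_z=O(1/\kappa)$, the resulting instance satisfies
\[
\OPT=Q+\psi\,u(J)
\]
for a number $0\le Q=O(B/\kappa)$ that is computable in polynomial time. Note that $B/\kappa\ge1$. A $(1+c_0\psi\kappa/B)$-approximation thus determines $u(J)$ within $O(c_0)$, which is below $1/100$ for small $c_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}(b)}

Use the items and ties of $(H,F)$ as the template. A pair $U\in F$ has the pin $\mu(\cdot,U)$, of value $0$. For an edge $ab$ and $z\notin\{a,b\}$, put $x=\mu(z,\{a,b\})$. Since $\mu$ is integer-valued,
\[
\mu(z,a)+\mu(z,b)-\mu(a,b)\ \ge\ \max\{1,\,2x-\lambda\}\ \ge\ x/\lambda .
\]
So $\lambda(\mu(\cdot,a)+\mu(\cdot,b))$ is a pin of value at most $\lambda^2$.

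For both kinds of ties we have $\mu(a,d)=\mu(a,b)+\mu(b,d)$ and $\mu(b,c)=\mu(a,b)+\mu(a,c)$. The strength is therefore $\mu(a,b)\ge1$, and the diameter is at most $2\lambda$. Apply Theorem~\ref{th:template} with $\kappa=1$ and $B=2\lambda^2$. \qed

\subsection{Rigid triangles}

A triple without a median may have a perimeter as large as the graph allows. An error of one unit in such a triple is negligible in an approximation ratio. We therefore need an obstruction whose margin is proportional to its size. Write $\per(a,b,c)=\mu(a,b)+\mu(b,c)+\mu(a,c)$ and $e_{ab}(z)=\mu(z,a)+\mu(z,b)-\mu(a,b)$.

\begin{definition}
A triple of perimeter $P>0$ is \emph{$\rho$-rigid} if, for every way of naming its points $a,b,t$:
\begin{itemize}
\item[\rm(i)] $\mu(a,b)\le P/2-P/\rho$;
\item[\rm(ii)] every $z$ with $e_{ab}(z)<P/\rho$ satisfies $\max\{\per(z,a,t),\per(z,b,t)\}\ge P$.
\end{itemize}
\end{definition}

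A $\rho$-rigid triple is $\rho'$-rigid for all $\rho'\ge\rho$.

\begin{theorem}\label{th:rigid}
If $\mu$ is not modular and its edges have length at most $\lambda$, then there is a $48\lambda$-rigid triple.
\end{theorem}

\begin{proof}
We distinguish two cases.

\medskip\noindent\fbox{Case 1: some triple of perimeter at most $24\lambda$ has no median}\quad
Take a triple $a,b,t$ without a median whose perimeter $P$ is minimum. Then $P/\rho\le1/2$ for $\rho=48\lambda$. None of the three points lies between the other two, so (i) holds by integrality.

We have $I(a,b)\cap I(a,t)=\{a\}$. Indeed, any other point $m$ of this set would give $\per(m,b,t)<P$, and a median of $m,b,t$ would be a median of $a,b,t$.

In (ii), integrality forces $z\in I(a,b)$. Suppose that both perimeters are less than $P$. Then $z,a,t$ have a median. It lies in $I(a,b)\cap I(a,t)$, so it equals $a$, and $\per(z,a,t)=2\mu(z,a)+2\mu(a,t)$. Similarly $\per(z,b,t)=2\mu(z,b)+2\mu(b,t)$. These two numbers add up to $2P$, a contradiction.

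\medskip\noindent\fbox{Case 2: every triple of perimeter at most $24\lambda$ has a median}\quad
We first check the local conditions of Theorem~\ref{th:local}. Let $u,a,v$ be a path with two edges. The median of its vertices lies in $\{u,a\}\cap\{a,v\}$, so $a\in I(u,v)$. In particular $H$ has no triangles.

Let $m\in I(u,v)\setminus\{u,a,v\}$. A median of $m,a,v$ is $a$ or $v$. It cannot be $a$, since that would put $m$ in $I(u,a)$. So $v\in I(m,a)$, and similarly $u\in I(m,a)$. Thus
\[
\mu(m,u)+\mu(u,a)=\mu(m,v)+\mu(v,a),\qquad \mu(u,m)+\mu(m,v)=\mu(u,a)+\mu(a,v).
\]
Adding these gives $\mu(u,m)=\mu(a,v)$. It follows that the lengths are orbit-invariant. It also follows that every shortest $u$-$v$ path has exactly two edges, so every point of $I(u,v)\setminus\{u,v\}$ is adjacent to both $u$ and $v$.

Consequently, a median of three vertices at pairwise $d$-distance $2$ is a common neighbor of them. Suppose next that $vv'$ is an edge and $d(u,v)=d(u,v')=2$. A median of $u,v,v'$ is one of $v,v'$, say $v$. Then $v\in I(u,v')$ is adjacent to $u$, which is impossible.

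If the square complex were simply connected, Theorem~\ref{th:local} and orbit-invariance would make $\mu$ modular. So there is a non-contractible closed walk. Let $\gamma$ be one of minimum length $L$; it is a cycle. Every arc of $\gamma$ of length at most $L/2$ is a shortest path, since a shortcut would split $\gamma$ into two shorter closed walks.

Suppose that vertices $a,b,t$ divide $\gamma$ into three arcs shorter than $L/2$. Then $\per(a,b,t)=L$. Join any vertex $z$ to $a,b,t$ by shortest paths. This splits $\gamma$ into three closed walks, and one of them is non-contractible. Hence
\begin{equation}\label{eq:three}
\max\{\per(z,a,b),\per(z,a,t),\per(z,b,t)\}\ge L\qquad\text{for all }z\in V.
\end{equation}
In particular $a,b,t$ have no median: for a median $z$ we would get $\per(z,a,b)=2\mu(a,b)<L$, and likewise for the other two.

Such a triple always exists. Each edge of $\gamma$ is shorter than $L/2$, because it is the only shortest path between its ends. If the point of $\gamma$ opposite to some vertex lies inside an edge, take that vertex and the ends of that edge. Otherwise the vertices of $\gamma$ come in opposite pairs. There are at least three pairs, since 4-cycles are contractible. Then take a vertex and the two neighbors of its opposite vertex.

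By the assumption of Case~2 we conclude that $L>24\lambda$. Now choose $a,b,t$ so that each arc has length at most $L/3+\lambda\le L/2-L/8$. This is (i) with $\rho=8$. If $e_{ab}(z)<L/8$, then $\per(z,a,b)=2\mu(a,b)+e_{ab}(z)<L$, and~\eqref{eq:three} gives (ii). So the triple is $8$-rigid.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}(a)}

Take a $\rho$-rigid triple $a,b,t$ of perimeter $P$, with $\rho=48\lambda$. Consider the template formed by its three pairs and the ties
\[
(a,b)\sim(a,t),\qquad (a,t)\sim(b,t),\qquad (b,t)\sim(b,a).
\]
They form an inconsistent 3-cycle, so the frustration is $1/3$. The strength of each tie is $P/2$ minus a side of the triangle, which is at least $P/\rho$.

We construct a pin for $\{a,b\}$; the other pairs are symmetric. Put $\theta=(P/2-\mu(b,t))/\mu(a,b)$, so that $1-\theta=(P/2-\mu(a,t))/\mu(a,b)$. By (i), both numbers are at least $2/\rho$. Let
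\[
g_0(z)=\mu(z,t)+\theta\mu(z,a)+(1-\theta)\mu(z,b).
\]
Then $g_0(a)=g_0(b)=P/2$. We claim that
\begin{equation}\label{eq:pin}
g_0(z)+\rho\,e_{ab}(z)\ \ge\ P/2+\mu(z,\{a,b\})/\rho\qquad\text{for all }z.
\end{equation}
If $e_{ab}(z)\ge P/\rho$, this follows from $g_0(z)\ge\mu(z,\{a,b\})$. Otherwise, by (ii) and symmetry, we may assume that $\per(z,b,t)\ge P$. This means that $\mu(z,t)\ge\mu(a,t)+\mu(z,a)-e_{ab}(z)$. Substituting $\mu(z,b)=\mu(a,b)+e_{ab}(z)-\mu(z,a)$ gives
\[
g_0(z)\ge P/2+2\theta\mu(z,a)-\theta\,e_{ab}(z),
\]
and~\eqref{eq:pin} follows.

So $\rho\,g_0+\rho^2(\mu(\cdot,a)+\mu(\cdot,b))$ is a pin of value at most $\rho^2P$, and it uses no pair from $F$. Theorem~\ref{th:template} with $B=\rho^2P$ and $\kappa=P/\rho$ gives hardness within $1+c_0/(3\rho^3)$. \qed

\section{Open questions}\label{sec:open}

\begin{itemize}
\item The lower bound in Theorem~\ref{th:main} does not depend on the degree. For $F\ne\varnothing$, can $C(\Delta,\lambda)$ be replaced by a polynomial in $\lambda$ and $\log|V|$? Our proof does not give this, because a window of small diameter may contain a long inconsistent cycle.
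\item What is the infimum of $\alpha$ over all non-modular graphs with unit lengths? We have not tried to optimize the constant.
\item Theorem~\ref{th:main} says nothing about the size of $\alpha$ once $\alpha\ge2$. Is $\alpha(\mu,\varnothing)$ bounded by an absolute constant for all modular graphs, as it is for swm-graphs?
\end{itemize}

\end{document}
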